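# The Relation Between $C$, $\nu$, and $\epsilon$ in Support Vector Regression: A Characterization and Tight Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a fixed regularization parameter $C$, the pairs $(\epsilon,\nu)$ at which $\epsilon$-Support Vector Regression ($\epsilon$-SVR) and $\nu$-Support Vector Regression ($\nu$-SVR) agree form a monotone curve. We study how this curve depends on $C$ when the targets are scaled to $[-1,1]$. The area under the curve to the right of any $\epsilon$ cannot increase with $C$. Up to an arbitrarily small error and an increasing change of the variable $C$, we prove that there is no other restriction, even for the RBF kernel with one attribute. We then measure how far the curve moves in Hausdorff distance while $\log C$ covers an interval of length $T\ge1$. In the worst case over data sets and kernels, the total distance is $\Theta(T^{2/3})$, and the number of successive changes of size $\delta\le1/8$ is $\Theta(\min\{T^{2/3}/\delta,\ \delta^{-3}\})$.

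## 1 Introduction

Support vector regression has two standard forms. In $\epsilon$-SVR the user chooses the width $\epsilon$ of a tube. In $\nu$-SVR (Schölkopf et al. 2000) the width is a variable, and the user chooses a number $\nu\in[0,1]$. Consider data $(\mathbf x_i,y_i)\in R^n\times R$, $i=1,\dots,l$, and a feature map $\phi$, and write $z_+=\max(z,0)$. After division by $C$, the optimal value of $\epsilon$-SVR is

$$G_C(\epsilon)\equiv\min_{\mathbf w,b}\ \frac{\|\mathbf w\|^2}{2C}+\frac1l\sum_{i=1}^l\big(|y_i-\mathbf w^T\phi(\mathbf x_i)-b|-\epsilon\big)_+ , \tag{1.1}$$

and $\nu$-SVR is the problem

$$\min_{\epsilon\ge0}\ \nu\epsilon+G_C(\epsilon). \tag{1.2}$$

Let $Q_{ij}=\phi(\mathbf x_i)^T\phi(\mathbf x_j)$ and $\mathbf e=(1,\dots,1)^T$. For $\epsilon\ge0$, duality gives

$$G_C(\epsilon)=\max\Big\{\mathbf y^T\boldsymbol\beta-\epsilon\|\boldsymbol\beta\|_1-\frac C2\boldsymbol\beta^T\mathbf Q\boldsymbol\beta\ :\ \mathbf e^T\boldsymbol\beta=0,\ |\beta_i|\le 1/l\Big\}, \tag{1.3}$$

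with $\mathbf w=C\sum_i\beta_i\phi(\mathbf x_i)$ at the optimum.

Chang and Lin (2002) described the relation between the two forms for a fixed $C$. If $\mathbf Q$ is positive definite, then $\nu=\|\boldsymbol\beta\|_1$ is a nonincreasing piecewise linear function of $\epsilon$. It starts at a threshold $\nu^*$ and vanishes once $\epsilon$ reaches half the range of the targets. They closed by asking how $\nu$ and $\epsilon$ are related to $C$.

For classification the corresponding answer is simple, since $\nu$ is a nonincreasing function of $C$ (Chang and Lin 2001). The regression experiments in (Chang and Lin 2002) suggest a similar rule. When $C$ is multiplied by 100, the width decreases in all forty reported cases, and $\nu^*$ decreases on all ten data sets.

Later work showed how to follow the solution for a given data set as $C$ or $\epsilon$ varies (Gunter and Zhu 2005; Wang et al. 2006; Wang et al. 2008). Malandii and Uryasev (2022) treated the equivalence of the two forms through convex duality. For classification and the Lasso, exact solution paths can have exponentially many pieces (Gärtner et al. 2012; Mairal and Yu 2012). Far fewer solutions are enough to approximate the objective value along a one-parameter path (Mairal and Yu 2012; Giesen et al. 2012). We know of no earlier result that says which joint relations among $C$, $\nu$, and $\epsilon$ are possible, or how much the whole $\nu$–$\epsilon$ curve can change.

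Here we address both questions for targets in $[-1,1]$. Section 2 defines the curve and notes an elementary fact: the area under it to the right of any $\epsilon$ is nonincreasing in $C$. Section 3 proves the converse. Every continuous family of curves with this property occurs, up to an arbitrarily small error and an increasing change of the variable $C$, for the RBF kernel with one attribute. In particular, the widths returned by $\nu$-SVR at a fixed $\nu\in(0,1)$ can approximate any finite sequence in $(0,1)$ as $C$ increases.

Sections 4 and 5 take the actual values of $C$ into account. If $\log C$ covers an interval of length $T$, the curve travels a distance of at most $\min\{T/2,\,(3/8)^{1/3}T^{2/3}\}$. Over all $C>0$ it makes at most $6\delta^{-3}$ successive changes of size $\delta$. These bounds hold for every $l$ and every kernel. We construct examples showing that the constant $1/2$ and the exponents $2/3$ and $3$ cannot be improved. The examples for $2/3$ use up to $T$ attributes.

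Section 6 replaces $T$ by the rank of $\mathbf Q$, with a logarithmic loss. Section 7 shows that, for a suitable positive definite $\mathbf Q$, the threshold $\nu^*$ approximates any given continuous $[0,1]$-valued function on a compact interval of $C$.

## 2 The $\nu$–$\epsilon$ Curve

Shifting the targets does not change $G_C$. Multiplying $\mathbf y$, $\epsilon$, and $C$ by a common positive factor does not change the solutions of (1.3). The following scaling, suggested in (Chang and Lin 2002, Section 4), is therefore a choice of units.

**Assumption 1** *$|y_i|\le1$ for all $i$.*

This assumption is in force throughout, and all data sets that we construct satisfy it.

**Definition 1** *The profile of a random variable $X$ with values in $[0,1]$ is the function $g(\epsilon)=E(X-\epsilon)_+$, $\epsilon\in R$. The curve of $g$ is*
$$\{(\epsilon,\nu)\in[0,1]^2: -\nu\in\partial g(\epsilon)\}=\{(\epsilon,\nu)\in[0,1]^2: P(X>\epsilon)\le\nu\le P(X\ge\epsilon)\}.$$

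The profiles are exactly the convex functions that vanish on $[1,\infty)$ and have slope $-1$ on $(-\infty,0]$. Their curves are all the monotone paths from $(0,1)$ to $(1,0)$ in the unit square. For $0\le\epsilon\le1$, the value $g(\epsilon)$ is the area under the curve to the right of $\epsilon$. To compare two profiles, it is enough to compare them on $[0,1]$.

**Lemma 1** *The function $G_C$, defined by (1.1) for all real $\epsilon$, is a profile. A point $(\epsilon,\nu)\in[0,1]^2$ is on its curve if and only if $\epsilon$ is optimal for (1.2). If $C<C'$, then $G_C\ge G_{C'}$.*

**Proof.** The objective of (1.1) is jointly convex in $(\mathbf w,b,\epsilon)$, so $G_C$ is convex. Taking $\mathbf w=0$ and $b=0$ gives $G_C(\epsilon)=0$ for $\epsilon\ge1$. For $\epsilon\le0$ we have $G_C(\epsilon)=G_C(0)-\epsilon$. Since $\nu\le1$, a minimizer of (1.2) is thus also a minimizer over $R$, and the condition for this is $-\nu\in\partial G_C(\epsilon)$. The last claim is immediate from (1.1). □

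If $\mathbf Q$ is positive definite, the curve of $G_C$ is the graph studied in (Chang and Lin 2002, Theorem 3), together with the segment $\{0\}\times[\nu^*,1]$.

Curves may have both horizontal and vertical pieces, so we compare them along diagonals, as in (Minty 1962). For $u\in[-1,1]$, the line $\epsilon-\nu=u$ meets the curve of $g$ in one point. Let $\nu_g(u)$ be the second coordinate of this point.

**Definition 2** *The distance between two profiles is $d(g,h)\equiv\max_{|u|\le1}|\nu_g(u)-\nu_h(u)|$.*

Every point of either curve is within $d(g,h)$ of the other curve in the maximum norm. Conversely, suppose that a point of one curve exceeds a point of the other by at least $a$ in both coordinates. Then monotonicity of the curves gives $d(g,h)\ge a$. In fact, $d$ is the Hausdorff distance between the curves in the maximum norm, also known as the Lévy distance.

We also need the envelope (Moreau 1965)

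$$\hat g(u)\equiv\min_{\epsilon\in R}\ g(\epsilon)+\tfrac12(\epsilon-u)^2 .$$

It is convex, and its derivative is 1-Lipschitz and equals $u-\epsilon$ at the minimizing $\epsilon$. The optimality condition $u-\epsilon\in\partial g(\epsilon)$ shows that $\hat g'=-\nu_g$ on $[-1,1]$. In addition, $\hat g'=-1$ for $u\le-1$, and $\hat g=0$ for $u\ge1$.

The next lemma applies classical inequalities between a function and its derivatives.

**Lemma 2** *Let $g,h$ be profiles and $\Delta=\hat g-\hat h$. Then*
$$\tfrac12d(g,h)^2\le\|g-h\|_\infty\le2d(g,h). \tag{2.1}$$
*If $g\ge h$, then $\Delta\ge0$ and $(\Delta')^2\le2\Delta$.*

**Proof.** The function $\Delta'$ is a difference of two nondecreasing 1-Lipschitz functions, so it is 1-Lipschitz. Choose $u$ with $|\Delta'(u)|=d\equiv d(g,h)$. Then
$$d^2\le|\Delta(u+d)-\Delta(u-d)|\le2\|\Delta\|_\infty\le2\|g-h\|_\infty .$$
Next, $\|g-h\|_\infty$ is at most the area between the two curves. The map $(\epsilon,\nu)\mapsto(\epsilon-\nu,\nu)$ preserves area, so this area is $\int_{-1}^1|\nu_g-\nu_h|\,du\le2d$.

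Finally, $g\ge h$ implies $\Delta\ge0$, and then $0\le\Delta(u-\Delta'(u))\le\Delta(u)-\Delta'(u)^2/2$ for every $u$. □

## 3 Which Families of Curves Occur

In this section we prove a converse to the inequality $G_C\ge G_{C'}$ of Lemma 1. We first obtain a decreasing sequence of profiles by repeated averaging. We then show that polynomial regression on suitable nodes performs this averaging on its residuals, up to signs. Finally, we obtain polynomial regression as a limit of the RBF kernel.

Give $\{0,1\}^J$ the uniform distribution. A *block of level $j$* is the set of strings whose first $j$ bits have given values. For a function $Y$ on $\{0,1\}^J$, let $Y^{(j)}$ be the function obtained by averaging $Y$ over each block of level $j$.

We use the following theorem of Strassen (1965). Suppose that finitely many distributions on $[-1,1]$ have the same mean, and that for every $a$ the mean of $(z-a)_+$ is nondecreasing along the sequence. Then they are the marginals of a martingale.

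**Lemma 3** *Let $g_1\ge\dots\ge g_m$ be profiles and $\eta>0$. There are integers $J>j_1>\dots>j_m\ge1$ and a function $Y:\{0,1\}^J\to[-1,1]$ such that the profile of $|Y^{(j_k)}|$ is uniformly within $\eta$ of $g_k$ for every $k$.*

**Proof.** Let $X_k$ have profile $g_k$, and let $\sigma$ be an independent uniform sign. Then $\sigma X_k$ has mean zero, and
$$E(\sigma X_k-a)_+=(-a)_++\tfrac12g_k(|a|).$$
Hence there is a martingale $M_m,M_{m-1},\dots,M_1$, in this order, with $M_k$ distributed as $\sigma X_k$.

Generate it from independent uniform variables $U_m,\dots,U_1$ on $[0,1]$ by inverting the successive conditional distribution functions. Then $M_k$ is a function of $U_k,\dots,U_m$, and $E(M_1\mid U_k,\dots,U_m)=M_k$.

Let $\mathcal A_k$ be generated by the first $q$ binary digits of each of $U_k,\dots,U_m$, and put $Y=E(M_1\mid\mathcal A_1)$. We have
$$E(Y\mid\mathcal A_k)=E(M_k\mid\mathcal A_k)\to M_k\quad\text{in }L^1\text{ as }q\to\infty .$$
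The profiles of the absolute values therefore converge uniformly to $g_k$. Take $q$ large. List the digits of $U_m$ first, then those of $U_{m-1}$, and so on, and append one unused bit. The claim holds with $J=mq+1$ and $j_k=(m-k+1)q$. □

For distinct nodes $t_\omega$, define the weights $c_\omega=1/\prod_{\omega'\ne\omega}(t_\omega-t_{\omega'})$.

**Lemma 4** *For every $J\ge0$ and $0<\theta<1$ there are real nodes $t_\omega$, $\omega\in\{0,1\}^J$, strictly increasing in lexicographic order, with the following properties:*

1. *$\min_\omega|c_\omega|>(1-\theta)\max_\omega|c_\omega|$.*
2. *For each block $B$ of level $j\le J$, there is a polynomial $q_B$ of degree less than $2^j$ with $|q_B(t_\omega)-1_B(\omega)|<\theta$ for all $\omega$.*

**Proof.** We use induction on $J$. The case $J=0$ is trivial. Take nodes for $J-1$ and $\theta/2$, and replace each $t_\omega$ by $t_{\omega0}=t_\omega$ and $t_{\omega1}=t_\omega+h$.

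As $h\downarrow0$, both $h|c_{\omega0}|$ and $h|c_{\omega1}|$ tend to $c_\omega^2$. Since $(1-\theta/2)^2>1-\theta$, the first property holds for small $h$. The finitely many polynomials of levels $j<J$ still have the second property for small $h$, by continuity. At level $J$ we take the Lagrange polynomials. □

A very wide RBF kernel is known to act like a space of polynomials (Driscoll and Fornberg 2002; Lippert and Rifkin 2006). The next proof includes the form of this fact that we need.

**Lemma 5** *Let $J\ge1$, $Y:\{0,1\}^J\to[-1,1]$, and $\eta>0$. Let $h_j$ be the profile of $|Y^{(j)}|$. There are $l=2^J$ data points with distinct inputs in $[-1,1]$, and numbers $C^{(0)}>\dots>C^{(J-1)}>0$, such that the kernel $e^{-(x-x')^2}$ gives*
$$\|G_{C^{(j)}}-h_j\|_\infty\le5\eta,\qquad j=0,\dots,J-1 .$$

**Proof.** Take the nodes of Lemma 4, with $\theta$ to be chosen. The signs $s_\omega$ of the weights $c_\omega$ alternate: $s_\omega=1$ if the last bit of $\omega$ is 1, and $s_\omega=-1$ otherwise. The data are
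$$x_\omega=\tau t_\omega,\qquad y_\omega=s_\omega Y_\omega ,$$
where $\tau\in(0,1)$ will be small. Put $p_j=l-1-2^j\ge0$ and $C^{(j)}=\tau^{-2p_j-1}$. These values decrease with $j$.

Let $P_j\subset R^l$ be the space of values at the nodes $t_\omega$ of polynomials of degree at most $p_j$. By Lagrange's formula, $\sum_\omega c_\omega f(t_\omega)=0$ for every polynomial $f$ of degree at most $l-2$. Counting dimensions, we obtain
$$P_j^\perp=\{(c_\omega q(t_\omega))_\omega:\ \deg q<2^j\}.$$
Let $V_j$ be the span of the $2^j$ vectors $(s_\omega1_B(\omega))_\omega$, where $B$ runs over the blocks of level $j$. This space does not depend on $\theta$. Write $\Pi_j$ and $\Pi_j^0$ for the orthogonal projectors onto $P_j^\perp$ and $V_j$.

As $\theta\to0$, the vectors $(c_\omega q_B(t_\omega))_\omega/\max_\omega|c_\omega|$ of $P_j^\perp$ tend to the given basis of $V_j$. Both spaces have dimension $2^j$, so $\Pi_j\to\Pi_j^0$. Fix $\theta$, and with it the nodes, so that
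$$\|(\Pi_j-\Pi_j^0)\mathbf v\|_\infty\le\eta\|\mathbf v\|_\infty\quad\text{for all }\mathbf v\text{ and all }j<J. \tag{3.1}$$
Note that $(\Pi_j^0\mathbf y)_\omega=s_\omega Y^{(j)}_\omega$. We now bound $G_{C^{(j)}}(\epsilon)$ from both sides, uniformly for $0\le\epsilon\le1$, as $\tau\to0$.

*Upper bound.* The vector $\mathbf y-\Pi_j\mathbf y$ lists the values of a polynomial $f$ of degree at most $p_j$. The kernel has the feature map
$$\phi(x)=e^{-x^2}\big(\sqrt{2^k/k!}\,x^k\big)_{k\ge0}.$$
Hence $e^{-x^2}f(x/\tau)=\mathbf w^T\phi(x)$ for some $\mathbf w$ with $\|\mathbf w\|^2=O(\tau^{-2p_j})$.

Use this $\mathbf w$ and $b=0$ in (1.1). The first term is $O(\tau)$, and the residual vector tends to $\Pi_j\mathbf y$. By (3.1),
$$G_{C^{(j)}}(\epsilon)\le h_j(\epsilon)+\eta+o(1).$$

*Lower bound.* Let $\beta^0_\omega=s_\omega\,\mathrm{sign}(Y^{(j)}_\omega)/l$ if $|Y^{(j)}_\omega|>\epsilon$, and $\beta^0_\omega=0$ otherwise. Then $\boldsymbol\beta^0\in V_j$ and
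$$\mathbf y^T\boldsymbol\beta^0-\epsilon\|\boldsymbol\beta^0\|_1=h_j(\epsilon).$$
Put $\boldsymbol\beta=\Pi_j\boldsymbol\beta^0/(1+\eta)$. By (3.1), $\|\boldsymbol\beta\|_\infty\le1/l$ and $\|\boldsymbol\beta-\boldsymbol\beta^0\|_1\le2\eta$. Since $\mathbf e\in P_j$, the vector $\boldsymbol\beta$ is feasible for (1.3). Moreover,
$$\boldsymbol\beta^T\mathbf Q\boldsymbol\beta=\sum_{k\ge0}\frac{(-\tau^2)^k}{k!}\sum_{\omega,\omega'}\beta_\omega\beta_{\omega'}(t_\omega-t_{\omega'})^{2k}.$$
If $k\le p_j$, each monomial of $(t-t')^{2k}$ has degree at most $p_j$ in one of the two variables. The $k$th term then vanishes, because $\boldsymbol\beta\in P_j^\perp$. Thus $C^{(j)}\boldsymbol\beta^T\mathbf Q\boldsymbol\beta=O(\tau)$, and
$$G_{C^{(j)}}(\epsilon)\ge h_j(\epsilon)-4\eta-o(1).$$
A sufficiently small $\tau$ gives the result. □

We can now state the characterization.

**Theorem 1** *Let $g_t$, $0\le t\le1$, be profiles that depend continuously on $t$ in the uniform norm. The following statements are equivalent:*

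1. *For every $\epsilon$, the value $g_t(\epsilon)$ is nonincreasing in $t$.*
2. *For every $\delta>0$ there are a data set with targets in $[-1,1]$, a kernel, and a continuous strictly increasing function $C(t)>0$ such that $d(G_{C(t)},g_t)\le\delta$ for all $t$.*
3. *Statement 2 holds with one attribute, distinct inputs in $[-1,1]$, and the positive definite matrix $Q_{ij}=e^{-(x_i-x_j)^2}$.*

**Proof.** Clearly 3 implies 2. By Lemma 1 and (2.1), letting $\delta\to0$ shows that 2 implies 1.

Assume 1 and let $\eta=\delta^2/14$. Choose $0=t_1<\dots<t_m=1$ with $\|g_{t_k}-g_{t_{k+1}}\|_\infty\le\eta$. Lemmas 3 and 5 give a data set of the required kind and values $C_1<\dots<C_m$ with $\|G_{C_k}-g_{t_k}\|_\infty\le6\eta$.

Define $C(t)$ by linear interpolation. For $t_k\le t\le t_{k+1}$,
$$g_t-7\eta\le G_{C_{k+1}}\le G_{C(t)}\le G_{C_k}\le g_t+7\eta .$$
By (2.1), $d(G_{C(t)},g_t)\le\sqrt{14\eta}=\delta$. □

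Convex combinations of profiles are profiles, so the theorem also applies to any finite chain $g_1\ge\dots\ge g_m$. This shows that the decrease of the width seen in experiments is not a general rule.

**Corollary 1** *Let $\nu,\epsilon_1,\dots,\epsilon_m\in(0,1)$ and $\delta>0$. There are a data set as in statement 3 of Theorem 1 and values $C_1<\dots<C_m$ such that every optimal width of $\nu$-SVR at $C_k$ is within $\delta$ of $\epsilon_k$.*

**Proof.** Choose $1>a_1>\dots>a_m>\max_k\epsilon_k$ and a small $\gamma>0$. Let $X_k$ equal $a_k$ with probability $\nu-\gamma$, equal $\epsilon_k$ with probability $2\gamma$, and be zero otherwise. Let $g_k$ be its profile.

For $\epsilon\ge a_{k+1}$ we have $g_{k+1}(\epsilon)=0$. For $0\le\epsilon\le a_{k+1}$,
$$g_k(\epsilon)-g_{k+1}(\epsilon)\ge(\nu-\gamma)(a_k-a_{k+1})-2\gamma\ge0$$
if $\gamma$ is small. Hence $g_1\ge\dots\ge g_m$.

Every point on the curve of $g_k$ with second coordinate in $(\nu-\gamma,\nu+\gamma)$ has first coordinate $\epsilon_k$. Apply Theorem 1 with an error smaller than $\min(\delta,\gamma)$. □

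## 4 How Far the Curve Can Move

Theorem 1 lets the construction choose the values of $C$. When their ratios are limited, a second restriction appears. For nearby values of $C$, it strengthens the last inequality of Lemma 2.

**Lemma 6** *Let $q>1$ and $\Delta=\hat G_C-\hat G_{qC}$. Then $(\Delta')^2\le\frac{q-1}2\Delta$.*

**Proof.** Let $F(\mathbf w,\epsilon)$ be the minimum over $b$ of the loss term in (1.1). It is a finite convex function. For fixed $u$,
$$\hat G_C(u)=\min_{\mathbf w,\epsilon}\ F(\mathbf w,\epsilon)+\frac{\|\mathbf w\|^2}{2C}+\frac{(\epsilon-u)^2}2 .$$
Let $(\mathbf w,\epsilon)$ be the minimizer for $C$, and $(\bar{\mathbf w},\bar\epsilon)$ the minimizer for $qC$. Then $|\Delta'(u)|=|\epsilon-\bar\epsilon|$.

The vectors $-(\mathbf w/C,\ \epsilon-u)$ and $-(\bar{\mathbf w}/(qC),\ \bar\epsilon-u)$ are subgradients of $F$ at these two points. Monotonicity of $\partial F$ and the inequality $\mathbf a^T\mathbf b\le\|\mathbf a+\mathbf b\|^2/4$ give
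$$(\epsilon-\bar\epsilon)^2\le\frac{(q\mathbf w-\bar{\mathbf w})^T(\bar{\mathbf w}-\mathbf w)}{qC}\le\frac{(q-1)^2\|\mathbf w\|^2}{4qC}.$$
Substituting $(\mathbf w,\epsilon)$ into the problem for $qC$ gives
$$\Delta(u)\ge\frac{(q-1)\|\mathbf w\|^2}{2qC}.$$
The two inequalities imply the claim. □

Define $\Psi(C)\equiv\int_{-1}^1\hat G_C(u)\,du$, which is nonincreasing in $C$. Every profile lies between $h(\epsilon)=(-\epsilon)_+$ and $h(\epsilon-1)$. Also, $\hat h(u)=-u-\frac12$ for $u\le-1$, and $\hat h(u)=0$ for $u\ge0$. Hence, for all $C<C'$,
$$\Psi(C)-\Psi(C')\le\int_{-1}^1\big(\hat h(u-1)-\hat h(u)\big)\,du=\int_{-2}^{-1}\big(-u-\tfrac12\big)\,du=1. \tag{4.1}$$

The next lemma shows that each movement of the curve lowers $\Psi$, and that a fast movement lowers it more.

**Lemma 7** *Let $C<C'$, $\kappa=\min\{2,(C'/C-1)/2\}$, and $d=d(G_C,G_{C'})$. Then*
$$d\le\kappa\qquad\text{and}\qquad d^3\le\tfrac32\kappa^2\big(\Psi(C)-\Psi(C')\big).$$

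**Proof.** Let $\Delta=\hat G_C-\hat G_{C'}$. Lemmas 2 and 6 give $(\Delta')^2\le\kappa\Delta$, so $\sqrt\Delta$ is Lipschitz with constant $\sqrt\kappa/2$. Choose $u\in[-1,1]$ with $|\Delta'(u)|=d$. Since $\Delta(1)=0$,
$$d/\sqrt\kappa\le\sqrt{\Delta(u)}\le(1-u)\sqrt\kappa/2 .$$
Thus $2d/\kappa\le1-u\le2$, which is the first claim. It also shows that $[u,u+2d/\kappa]\subset[-1,1]$. Therefore
$$\Psi(C)-\Psi(C')\ge\int_0^{2d/\kappa}\Big(\frac d{\sqrt\kappa}-\frac{v\sqrt\kappa}2\Big)^2dv=\frac{2d^3}{3\kappa^2}.\qquad\square$$

**Theorem 2** *Consider any kernel and any data set with targets in $[-1,1]$. Let $C_0<\dots<C_m$, $T=\log(C_m/C_0)$, and $d_k=d(G_{C_{k-1}},G_{C_k})$. Then*

1. *$\sum_kd_k\le T/2$.*
2. *$\sum_kd_k\le(3/8)^{1/3}\,T^{2/3}\big(\Psi(C_0)-\Psi(C_m)\big)^{1/3}\le(3/8)^{1/3}\,T^{2/3}$.*
3. *$\sum_kd_k^3\le6$.*

**Proof.** Let $\kappa_k$ be the number in Lemma 7 for the $k$th step. Then
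$$\sum_kd_k^3/\kappa_k^2\le\tfrac32\big(\Psi(C_0)-\Psi(C_m)\big).$$
The third claim follows from $\kappa_k\le2$ and (4.1).

For the other claims we may insert more values of $C$, since this cannot decrease $\sum_kd_k$. As the mesh tends to zero, $\sum_k\kappa_k\to T/2$. The first claim now follows from $d_k\le\kappa_k$. The second follows from Hölder's inequality,
$$\sum_kd_k\le\Big(\sum_kd_k^3/\kappa_k^2\Big)^{1/3}\Big(\sum_k\kappa_k\Big)^{2/3}.\qquad\square$$

A small example shows that the constant $1/2$ is best possible. Take the linear kernel and the two points $(x,y)=(-1,-1)$ and $(1,1)$. For $0\le\epsilon\le1$, problem (1.3) becomes
$$\max_{0\le\nu\le1}\ \nu(1-\epsilon)-C\nu^2/2 ,$$
so $\nu=\min\{1,(1-\epsilon)/C\}$. The curve for $C=1$ is the segment $\epsilon+\nu=1$, while the curve for $C>1$ contains $(0,1/C)$. Hence
$$d(G_1,G_C)\ge\tfrac12(1-1/C), \tag{4.2}$$
and the right side is asymptotic to $\frac12\log C$ as $C\downarrow1$.

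## 5 Matching Lower Bounds

To match the other two bounds of Theorem 2, we need about $K^3$ changes of size about $1/K$, each completed while $C$ grows by a constant factor. We obtain them from the chip game analyzed by Anderson et al. (1989).

**Lemma 8** *Let $K\ge2$ be an integer and $m=\lceil(K^3-K)/24\rceil$, so that $K^3/32\le m\le K^3/8$. There are a data set with inputs in $[-1,1]^m$ and values $C_0>\dots>C_m$, with $C_{k-1}/C_k=2^{14}$, such that the linear kernel gives*
$$d(G_{C_{k-1}},G_{C_k})>\frac1{4K},\qquad k=1,\dots,m.$$

**Proof.** Put $K$ labeled chips on the integer $K$. In each step, find the leftmost site with at least two chips, and take its two chips with the smallest labels. Move one of them a unit to the left and the other a unit to the right. A fair coin decides which goes left. The numbers of chips on the sites do not depend on the coins.

Each step preserves the mean position and increases the sum of squared distances from $K$ by 2. If no step is possible, the chips occupy distinct sites, and this sum is at least $(K^3-K)/12$. Hence $m$ steps can be made.

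By induction, neighboring occupied sites differ by at most 2. Since the mean is $K$, all chips stay in $\{1,\dots,2K-1\}$.

Choose a chip and a sign $\sigma$ uniformly and independently of the coins. Let $Z_k$ be $\sigma/(2K)$ times the position of this chip after $k$ steps. Then $Z_k$ is a martingale in $[-1,1]$. Its increments $D_k=Z_k-Z_{k-1}$ satisfy $E|D_k|=1/K^2$. Let $g_k$ be the profile of $|Z_k|$.

Suppose that step $k$ is made at site $i$, and let $p=P(|Z_{k-1}|>i/(2K))$. The curve of $g_{k-1}$ contains $(i/(2K),\,p)$. The curve of $g_k$ contains $((i+1)/(2K),\,p+1/K)$. Therefore
$$d(g_{k-1},g_k)\ge\frac1{2K}. \tag{5.1}$$

There are $l=2^{m+1}K$ equally likely outcomes of the sign, the chip, and the coins. Make one data point for each. With $R=128$ and $a_j=R^{j-m}$, put
$$\mathbf x=(a_1D_1,\dots,a_mD_m),\qquad y=Z_m,\qquad C_k=K^2R^{2(m-k)-1}.$$
Then $C_ka_j^2=K^2R^{2(j-k)-1}$. Fix $k\in\{0,\dots,m\}$ and $\epsilon\in[0,1]$.

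In (1.1), take $b=0$, $w_j=1/a_j$ for $j>k$, and $w_j=0$ otherwise. The residual is $Z_k$, so
$$G_{C_k}(\epsilon)\le g_k(\epsilon)+\frac1{2K^2}\sum_{j>k}R^{1-2(j-k)}\le g_k(\epsilon)+\frac1{255K^2}. \tag{5.2}$$

In (1.3), take $\boldsymbol\beta=H/l$, where $H=\mathrm{sign}(Z_k)$ if $|Z_k|>\epsilon$ and $H=0$ otherwise. Symmetry in $\sigma$ gives $\mathbf e^T\boldsymbol\beta=0$. For $j>k$ the martingale property gives $E(HD_j)=0$, and thus $\mathbf y^T\boldsymbol\beta-\epsilon\|\boldsymbol\beta\|_1=g_k(\epsilon)$. For $j\le k$ we have $|E(HD_j)|\le1/K^2$. Hence
$$G_{C_k}(\epsilon)\ge g_k(\epsilon)-\frac1{2K^2}\sum_{j\le k}R^{2(j-k)-1}\ge g_k(\epsilon)-\frac1{255K^2}. \tag{5.3}$$

In particular, $\|G_{C_k}-g_k\|_\infty<1/(128K^2)$. By (2.1), $d(G_{C_k},g_k)<1/(8K)$. The claim follows from (5.1) and the triangle inequality. □

The exponential number of points is not essential. Let $\theta$ be a small constant times $K^{-7}$. Draw $O(\theta^{-2}\log K)$ outcomes independently, and add a copy of each with $\sigma$ reversed. As the indices and $\epsilon$ vary, there are only polynomially many distinct variables $D_iD_j$, $|D_j|$, $HD_j$, and $|H|$. By Hoeffding's inequality, some such sample reproduces all their means within $\theta$.

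The population Gram matrix of the $D_j$ is $\mathbf I/(2K^3)$, so the sample Gram matrix has smallest eigenvalue at least $1/(4K^3)$. The sample projection of $H$ onto the span of $D_{k+1},\dots,D_m$ then has maximum norm at most $K^5\theta$. Subtract this projection from $H$ and divide by $1+K^5\theta$. This restores the orthogonality used for (5.3) and keeps $\boldsymbol\beta$ feasible. Estimates (5.2) and (5.3) change by $O(K^5\theta)$, so Lemma 8 also holds with $l=O(K^{14}\log K)$.

The example extends to the RBF kernel through its linear limit (Keerthi and Lin 2003).

**Lemma 9** *Consider a data set with $n$ attributes and the linear kernel, finitely many values $C_k$, and $\eta>0$. There are distinct inputs in $[-1,1]^n$ and a number $\lambda>0$ such that, with the same targets and the kernel $e^{-\|\mathbf x-\mathbf x'\|^2/n}$, the profile at $\lambda C_k$ is within distance $\eta$ of the original $G_{C_k}$ for every $k$.*

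**Proof.** Feasible vectors of (1.3) have $\|\boldsymbol\beta\|_1\le1$. Changing each $Q_{ij}$ by at most $\theta$ therefore changes $G_C$ by at most $C\theta/2$. Thus we may first perturb the inputs to make them distinct.

Next, multiply the inputs by a small $\tau$, and let $\mathbf Q^\tau$ be their RBF matrix. Since $\mathbf e^T\boldsymbol\beta=0$,
$$\boldsymbol\beta^T\mathbf Q^\tau\boldsymbol\beta=\frac{2\tau^2}n\Big\|\sum_i\beta_i\mathbf x_i\Big\|^2+O(\tau^4)$$
uniformly on the feasible set. Take $\lambda=n/(2\tau^2)$, let $\tau\to0$, and use (2.1). □

Consider all kernels, all data sets satisfying Assumption 1, and all sequences $C_0<\dots<C_m$ with $\log(C_m/C_0)\le T$. Let $L(T)$ be the supremum of $\sum_kd_k$. Let $N(\delta,T)$ be the largest $m$ for which every $d_k$ can be at least $\delta$.

**Theorem 3** *There is an absolute constant $c>0$ such that, for $T\ge1$ and $0<\delta\le1/8$,*
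$$cT^{2/3}\le L(T)\le T^{2/3},$$
$$c\min\{T^{2/3}/\delta,\ \delta^{-3}\}\le N(\delta,T)\le6\min\{T^{2/3}/\delta,\ \delta^{-3}\}.$$
*The lower bounds hold with $n\le T$ attributes, both for the linear kernel and for the kernel $e^{-\|\mathbf x-\mathbf x'\|^2/n}$ on distinct inputs in $[-1,1]^n$. If the range of $C$ is unrestricted, $c\delta^{-3}$ successive changes of size $\delta$ occur for this RBF kernel with $n=1$.*

**Proof.** The upper bounds follow from Theorem 2.

If $K\ge2$ and $2K^3\le T$, the example of Lemma 8 fits in the allowed range, since $14m\log2\le2K^3$. It has at least $K^3/32$ steps, each longer than $1/(4K)$. For $K=1$, we use the two-point example with $C=1$ and $C=e$. It fits because $T\ge1$, and by (4.2) its one step is longer than $1/4$. These strict inequalities carry over to the RBF kernel by Lemma 9.

Taking $K=\max\{1,\lfloor(T/2)^{1/3}\rfloor\}$ gives $L(T)\ge K^2/128$, which is the first lower bound.

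For the second, take
$$K=\max\big\{1,\ \big\lfloor\min\{(T/2)^{1/3},\,1/(4\delta)\}\big\rfloor\big\},\qquad s=\lfloor1/(4K\delta)\rfloor\ge1/(8K\delta).$$
By Theorem 2, the curve is continuous in $C$. Split each step at the first values of $C$ where the distance from its initial curve equals $\delta,2\delta,\dots,(s-1)\delta$. By the triangle inequality, each of the $s$ parts has size at least $\delta$. Thus $N(\delta,T)\ge K^2/(256\delta)$, as required.

For the last claim, let $K=\lfloor1/(4\delta)\rfloor$. The profiles in the proof of Lemma 8 satisfy $g_m\ge\dots\ge g_0$ by Jensen's inequality. By (5.1), successive ones are at least $2\delta$ apart. Apply Theorem 1 with error $\delta/2$. □

Theorem 3 gives the worst-case size of a table for converting between $\nu$ and $\epsilon$. Suppose that we store the curves on a grid of $C$ values, and require every curve to be within $\delta$ of the one at the preceding grid point. Adding a grid point whenever the distance reaches $\delta$ uses at most $N(\delta,T)+1$ points. Some data sets need at least $N(3\delta,T)$ points, because every step of size $3\delta$ must contain one.

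## 6 When the Kernel Matrix Q Has Low Rank

The rank of $\mathbf Q$ in Lemma 8 grows with the number of steps. In this section we show that nearly this much growth is necessary.

**Theorem 4** *Suppose that the targets are in $[-1,1]$ and that $\mathbf Q$ has rank at most $r$, where $r\ge1$. Then every sequence $C_0<\dots<C_m$ satisfies*
$$\sum_kd(G_{C_{k-1}},G_{C_k})=O\big((r\log(2r))^{2/3}\big),$$
*with an absolute constant. For some data sets and sequences, the sum is $\Omega(r^{2/3})$.*

**Proof.** The lower bound is Lemma 8 with $K=\lfloor(8r)^{1/3}\rfloor$.

For the upper bound, let $a_k=\Psi(e^{k-1})-\Psi(e^k)$ for each integer $k$. By (4.1), $\sum_ka_k\le1$. By the second part of Theorem 2, applied on each interval $[e^{k-1},e^k]$, it suffices to bound $\sum_ka_k^{1/3}$. We claim that for $0<\eta\le1$,
$$\#\{k:a_k\ge\eta\}\le3r\log(4r/\eta). \tag{6.1}$$

If $a_k\ge\eta$, there is $\epsilon_k\in[0,1]$ with $G_{e^{k-1}}(\epsilon_k)-G_{e^k}(\epsilon_k)\ge\eta/2$. Let $(\mathbf w_k,b_k)$ solve (1.1) for $C=e^k$ and $\epsilon=\epsilon_k$. Substituting this solution into the problem for $e^{k-1}$ shows that $\|\mathbf w_k\|^2\ge\eta e^k/2$. Also,
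$$\frac1l\sum_i|\mathbf w_k^T\phi(\mathbf x_i)+b_k|\le1+\epsilon_k+G_{e^k}(\epsilon_k)\le2 .$$

Let $j<k$ be another such index. We have $\mathbf w_j=e^j\sum_i\beta_i\phi(\mathbf x_i)$ with $\mathbf e^T\boldsymbol\beta=0$ and $|\beta_i|\le1/l$. Hence $|\mathbf w_j^T\mathbf w_k|\le2e^j$, and
$$\frac{|\mathbf w_j^T\mathbf w_k|}{\|\mathbf w_j\|\,\|\mathbf w_k\|}\le\frac4\eta\,e^{-(k-j)/2}.$$
This is less than $1/r$ if $k-j\ge s\equiv\lfloor2\log(4r/\eta)\rfloor+1$.

Any $r+1$ unit vectors with such inner products have a strictly diagonally dominant Gram matrix, so they are independent. But all $\mathbf w_k$ lie in the span of the $\phi(\mathbf x_i)$, which has dimension at most $r$. Each residue class modulo $s$ therefore contains at most $r$ of the indices. This proves (6.1).

By (6.1) and Hölder's inequality, the indices with $a_k\ge r^{-3}$ contribute at most $(3r\log(4r^4))^{2/3}$ to $\sum_ka_k^{1/3}$. For $i\ge0$, those with $8^{-i-1}r^{-3}\le a_k<8^{-i}r^{-3}$ contribute at most $3\cdot2^{-i}\log(4\cdot8^{i+1}r^4)$. The sum over $i$ is $O(\log(2r))$. □

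## 7 The Relation Between $C$ and $\nu^*$

The distance $d$ allows small changes in both $\nu$ and $\epsilon$. Bounds like those of Theorem 2 fail if $\epsilon$ is held fixed. We show this for the threshold $\nu^*$, which corresponds to $\epsilon=0$. In contrast with Corollary 1, the values of $C$ are now prescribed.

**Theorem 5** *Let $I\subset(0,\infty)$ be a compact interval, $f:I\to[0,1]$ a continuous function, and $\delta>0$. There are targets in $[-1,1]$ and a positive definite kernel matrix such that $|\nu^*(C)-f(C)|\le\delta$ for all $C\in I$.*

**Proof.** Choose a grid $C_1<\dots<C_m$ in $I$ that includes its endpoints. Let $F$ be the piecewise linear function with $F(0)=0$ and $F(C_j)=C_jf(C_j)$. On $I$ we have $0\le F(C)/C\le1$, and a fine grid gives $|F(C)/C-f(C)|\le\delta/2$. There are coefficients $a_j$ with
$$F(C)=\sum_{j=1}^ma_j\min(C,C_j),\qquad 0\le C\le C_m .$$

Take an integer $p>m$ with $m/p\le\delta/2$. Define a positive definite $p\times p$ matrix $\mathbf A$ by
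$$C_m\,\mathbf v^T\mathbf A\mathbf v=\sum_{j\le m}v_j^2+\sum_{i>m}\Big(v_i-\sum_{j\le m}a_jv_j\Big)^2 .$$
Let $z_j=C_j/C_m$ for $j\le m$, and $z_i=0$ for $i>m$.

For $C\in I$, maximize $\mathbf z^T\mathbf v-\frac C2\mathbf v^T\mathbf A\mathbf v$ over $[-1,1]^p$. Without the second sum in the definition of $\mathbf A$, the optimum has $v_j=\min(1,C_j/C)$ for $j\le m$. The feasible choice $v_i=F(C)/C$ for $i>m$ makes that sum zero. Hence this $\mathbf v$ is optimal.

Now let $l=2p$, $\mathbf y=(\mathbf z,-\mathbf z)$, and $\mathbf Q=l\,\mathrm{diag}(\mathbf A,\mathbf A)$. For $\epsilon=0$, the vector $\boldsymbol\beta=(\mathbf v,-\mathbf v)/l$ solves (1.3) with the equality constraint removed. It also satisfies that constraint, so it is the unique solution of (1.3).

For positive definite $\mathbf Q$, we have $\nu^*=\|\boldsymbol\beta\|_1$ (Chang and Lin 2002, Section 5). Thus $\nu^*=\|\mathbf v\|_1/p$, which is within $m/p$ of $F(C)/C$. □

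## 8 Conclusions and Discussions

For regression, increasing $C$ need not decrease either the width or $\nu^*$. The monotone quantity is the area under the $\nu$–$\epsilon$ curve to the right of each $\epsilon$. For scaled targets, this is the only restriction on the family of curves, up to approximation and a change of the variable $C$. We have also determined, up to constant factors, how far and how often the curve can move over a range of $\log C$ of length $T\ge1$.

The constructions describe the worst case. The RBF examples use tightly clustered inputs and large values of $C$, and those of Section 3 use many points. Two questions remain open. We do not know whether the logarithm in Theorem 4 is needed, or whether the order $T^{2/3}$ can be reached by the RBF kernel with a fixed number of attributes.
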